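\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\newcommand{\dec}{\mathsf{dec}}
\newcommand{\Reg}{\mathsf{Reg}}
\newcommand{\gmat}{\gamma_{\mathrm{mat}}}
\newcommand{\gcard}{\gamma_{\mathrm{card}}}
\newcommand{\gs}{\gamma^{\star}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tG}{\widetilde{G}}
\newcommand{\hf}{\widehat{f}}

\title{The Exact Threshold for $\gamma$-Regret in Submodular Bandits over Matroids}
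\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We characterize the values of $\gamma$ for which small $\gamma$-regret is achievable in bandits whose rewards are nonnegative, possibly non-monotone, submodular functions and whose actions are the independent sets of a matroid. There is a constant $\gmat$ with two properties. For every $\gamma<\gmat$, a polynomial-time algorithm has $\gamma$-regret $O_\gamma(nT^{2/3})$ on every matroid with $n$ elements, even with adversarial rewards and noisy observations. For every $\gamma>\gmat$, the $\gamma$-Decision-Estimation Coefficient (DEC) can be bounded away from zero at an exponentially small radius, and every algorithm has linear expected $\gamma$-regret for exponentially many rounds, even with a fixed reward, no noise and unlimited computation. The same holds for cardinality constraints with a constant $\gcard\ge\gmat$. Both constants are given by a variational formula, from which we derive $\gmat\ge 31/72>0.43$. The best previous factor was $0.4013$. The main new tool is an extension of a submodular function to the cube that has diminishing returns everywhere, yet can be evaluated and differentiated below a prescribed point of the matroid polytope using independent sets only. We obtain it by showing that every matroid has efficiently samplable distributions with prescribed marginals and weak negative regression.
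\end{abstract}

\section{Introduction}
In this work, we study structured bandits with submodular rewards. The action set $\Pi\subseteq 2^{[n]}$ consists of the independent sets of a known matroid. In round $t$ the learner plays $S_t\in\Pi$ and sees one noisy evaluation of $f_t(S_t)$, where $f_t$ is an unknown nonnegative submodular function. Exact maximization takes exponentially many evaluations, so performance is measured by the $\gamma$-regret \citep{KKL,SG},
\[
\Reg_\gamma(T):=\gamma\max_{O\in\Pi}\sum_{t=1}^Tf_t(O)-\sum_{t=1}^Tf_t(S_t).
\]

\citet{GR} introduced the $\gamma$-DEC and used it to bound the $\gamma$-regret of a general model class from above and below. Submodular optimization is their first motivating example, and they leave open the determination of the $\gamma$-DEC in such applications. They also ask how this statistical quantity relates to what efficient algorithms can achieve. For a concrete class, both questions begin with the benchmark itself: \emph{what is the largest $\gamma$ against which one can learn in less than exponential time, and can an efficient algorithm reach it?} Their upper bound does not answer this, since it requires an online estimator for the whole class and a solver for a game with exponentially many actions.

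For monotone rewards the answer is $1-1/e$ \citep{NW,WZ}. For general rewards it has remained open. The best known bandit factor is $0.4013$ \citep{QA}, while hardness results are known only above $0.47$ \citep{OV,Qi,FK}. There has been rapid progress when the objective may be evaluated anywhere, with factors $4/9$ \citep{AL}, $2\sqrt3-3$ \citep{AD}, and finally an optimal offline threshold \citep{Opt}. These results do not give bandit algorithms, for two reasons. First, the methods may inspect fractional points outside the feasible polytope, and such queries can change the optimal factor \citep{PA26}. Second, even at a feasible fractional point, the multilinear extension averages over dependent sets, and its gradient is not determined by the values on independent sets \citep[Example~4.4]{QA}.

Our main result closes the gap. Theorems~\ref{thm:lb} and~\ref{thm:ub} show that the $\gamma$-DEC has a sharp transition at a constant $\gmat$, and that every smaller factor is attained in polynomial time on every matroid. Consequently, once only feasible sets can be evaluated, the optimal factor is unaffected by noise, by adversarial rewards and by limits on computation, and partition matroids are the worst case. We prove the corresponding result for cardinality constraints as well.

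The proof needs a replacement for the multilinear extension, which Theorem~\ref{thm:ext} supplies. It rests on a fact about matroids that may be of independent interest: running the greedy algorithm on weights from a suitable log-concave distribution produces any prescribed interior marginals, together with weak negative regression.

We characterize the thresholds variationally and show that they lie in $[31/72,\,0.478]$. We do not have closed forms for them, and we do not know whether they equal the threshold for unrestricted queries.

\subsection{Organization}
Section~\ref{sec:main} gives the definitions and the theorems. Section~\ref{sec:overview} outlines the proofs, and Section~\ref{sec:rw} discusses related work. Section~\ref{sec:ex} contains examples, including the bound $31/72$. We prove the lower bound in Section~\ref{sec:lb}, the extension theorem in Section~\ref{sec:ext}, and the upper bounds in Sections~\ref{sec:lin} and~\ref{sec:ub}.

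\section{Preliminaries and Theorem Statements}\label{sec:main}
\subsection{Submodular Bandits and the Decision-Estimation Coefficient}
The matroid is given by an independence oracle. We delete its loops, so that $P:=\mathrm{conv}\{\one_S:S\in\Pi\}$ has nonempty interior. A cardinality constraint is the case $\Pi=\{S:|S|\le k\}$. Let $\cF(\Pi)$ be the class of submodular functions $f:2^{[n]}\to\R_{\ge0}$ with $f\le1$ on $\Pi$. The rewards $f_1,\dots,f_T\in\cF(\Pi)$ are fixed in advance. Given the past and the learner's choices in round $t$, the observation $r_t$ has mean $f_t(S_t)$ and variance at most $1$. The setting of \citet{GR} is $f_1=\dots=f_T$, and their $\gamma$-DEC is
\[
\dec^\gamma_\eps(\cF):=\sup_{\hf:\Pi\to[0,1]}\ \inf_{\pi\in\Delta(\Pi)}\ \sup_{f\in\cF\cup\{\hf\}}\Big\{\gamma\max_{\Pi}f-\E_\pi f\ \Big|\ \E_\pi(f-\hf)^2\le\eps^2\Big\}.
\]

Inequalities and products of vectors are coordinatewise. A function $G$ on a box has \emph{diminishing returns} (is DR) if $G(v+te)-G(v)\ge G(v'+te)-G(v')$ whenever $v\le v'$, $t>0$, $e$ is a coordinate vector, and the four points lie in the box. For smooth $G$, this says that every entry of the Hessian is nonpositive. The property is preserved by composition with affine maps that have nonnegative coefficients. We use two standard facts about a nonnegative DR function $G$.
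\begin{itemize}
\item[(D1)] $G$ is concave along nonnegative directions. In particular, $G(\lambda v+(1-\lambda)v')\ge\lambda G(v)$ for comparable $v,v'$ and $\lambda\in[0,1]$.
\item[(D2)] If the domain is $[0,1]^m$, then $\E\, G(b)\ge(1-\max_j\E\, b_j)\,G(0)$ for every random vector $b$.
\end{itemize}
For $b\in\{0,1\}^m$, (D2) is Lemma~2.2 of \citet{BFNS14}. The general case follows by rounding the coordinates independently, which cannot increase $\E\, G$.

The thresholds are defined through smooth functions that conceal an optimum from all feasible points. Think of $m$ large groups of elements, where an unknown $q_j$-fraction of group $j$ is good. A set that takes an $a_j$-fraction of the good elements and a $b_j$-fraction of the others takes a fraction $x_j=q_ja_j+(1-q_j)b_j$ of the group.

\begin{definition}[Hidden instance]\label{def:hidden}
A hidden instance consists of a rational $q\in(0,1)^m$, a set $K\subseteq[0,1]^m$, and a smooth nonnegative DR function $H$ on $[0,1]^m\times[0,1]^m$ with $H(\one,0)>0$, such that for some $\rho>0$,
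\begin{equation}\label{eq:flat}
H(a,b)=H(x,x)\qquad\text{whenever } x:=qa+(1-q)b\in K\text{ and }\|a-b\|_\infty\le\rho .
\end{equation}
It has \emph{matroid type} if $K=\{x:x\le q\}$, and \emph{cardinality type} if $K=\{x:\ip cx\le\ip cq\}$ for a positive rational vector $c$. Its \emph{gap} is $\max_{x\in K}H(x,x)/H(\one,0)$. We let $\gmat$ and $\gcard$ be the infima of the gap over all $m$ and all hidden instances of the respective type.
\end{definition}

Shrinking $K$ to $\{x\le q\}$ shows that $\gmat\le\gcard$. We treat the two cases together and write $\gs$ for the relevant constant.

\subsection{Lower Bound}
\begin{theorem}\label{thm:lb}
For every $\gamma>\gmat$ there are $\Delta,\kappa>0$ and, for infinitely many $n$, a partition matroid $\Pi$ on $[n]$ with the following properties.
\begin{enumerate}
\item $\dec^\gamma_\eps(\cF(\Pi))\ge\Delta$ for all $\eps\ge e^{-\kappa n}$.
\item For every algorithm and every $T\le e^{\kappa n}$, some fixed reward $f\in\cF(\Pi)$ forces $\E\,\Reg_\gamma(T)\ge\Delta T$. This holds with exact observations and with Gaussian noise.
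\end{enumerate}
For $\gamma>\gcard$, the same holds with a cardinality constraint.
\end{theorem}

\subsection{Upper Bounds}
\begin{theorem}\label{thm:ub}
For every $\gamma<\gmat$ there is a constant $C$ such that the following hold for every matroid $\Pi$ on $[n]$.
\begin{enumerate}
\item $\dec^\gamma_\eps(\cF(\Pi))\le C(n\eps)^{2/3}$ for all $\eps>0$.
\item An algorithm that runs in time $\mathrm{poly}(n,T)$ attains $\E\,\Reg_\gamma(T)\le CnT^{2/3}$ for all $f_1,\dots,f_T\in\cF(\Pi)$.
\end{enumerate}
For $\gamma<\gcard$, the same holds for every cardinality constraint, with $n$ replaced by $n^C$.
\end{theorem}

The passage from continuous functions to arbitrary matroids is provided by the next theorem.

\begin{theorem}\label{thm:ext}
For every matroid and every $p$ in the interior of $P$, there is a random set $B\in\Pi$ with $\P[i\in B]=p_i$ for all $i$ and with the following properties.
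\begin{enumerate}
\item \textbf{Negative regression.} For each $i$, the law of $B\setminus\{i\}$ given $i\in B$ is stochastically dominated by the law of $B$ given $i\notin B$.
\item \textbf{Sampling.} If $p+[-\varrho,\varrho]^n\subseteq P$, then $B$, and $B$ conditioned on $i\in B$, can be sampled to total variation error $\zeta$ in time $\mathrm{poly}(n,1/\varrho,1/\zeta)$.
\item \textbf{Feasible extension.} Every nonnegative submodular $f$ has a nonnegative DR extension $F_p$ to $[0,1]^n$ such that for $0\le z\le p$,
\[
F_p(z)=\E f(R_z),\qquad F_p(z+v)\le F_p(z)+\ip{d(z)}{v}\quad\text{if $v\ge0$ or $v\le0$}.
\]
Here $R_z$ keeps each $j\in B$ independently with probability $z_j/p_j$, and
\[
d_i(z):=\E\big[f(R_z\cup\{i\})-f(R_z\setminus\{i\})\mid i\in B\big].
\]
\end{enumerate}
\end{theorem}
All the sets in the formulas for $F_p(z)$ and $d(z)$ are subsets of $B$, so the learner may play them.

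\subsection{Computational Perspective}
For a fixed $\gamma$, the algorithm of Theorem~\ref{thm:ub} uses a finite table of rational numbers. The table does not depend on $n$, $T$ or the matroid, and it can be found by solving a sequence of linear programs. Our proof shows that this search terminates, but gives no explicit bound on $C$ as $\gamma$ approaches the threshold.

\begin{corollary}\label{cor:offline}
For offline maximization of a nonnegative submodular function with queries to feasible sets only, every ratio below $\gs$ is achievable in randomized polynomial time, and every ratio above $\gs$ requires exponentially many queries. Moreover, $31/72\le\gmat\le\gcard\le0.478$.
\end{corollary}
\begin{proof}
Dividing $f$ by $(n+1)\max_{|S|\le1}f(S)$ puts its optimum in $[1/(n+1),1]$. Run Theorem~\ref{thm:ub} at a slightly larger factor for polynomially many rounds, and return the best set played. The query lower bound is proved in Section~\ref{sec:lb}. A ratio of $0.478$ is impossible with polynomially many queries, even unrestricted ones under a cardinality constraint \citep{Qi}. The bound $31/72$ is Proposition~\ref{prop:explicit}.
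\end{proof}

\section{Technical Overview}\label{sec:overview}
Theorem~\ref{thm:lb} follows from concentration: a feasible set chosen without knowledge of the good elements almost always has $a\approx b$, and then \eqref{eq:flat} applies. The work lies in showing that hidden instances are the only obstruction. We prove this in the following form.

\begin{proposition}\label{prop:lin}
For every $\gamma<\gs$ there are constants $A$ and $k_0$ with the following property. Let $\Pi$ be a matroid, or in the cardinality case a cardinality constraint with $k\ge k_0$. For every $p$ in the interior of $P$ there are a distribution $\nu_p$ on $\Pi$ and random pairs $(X_i,S_i)\in[-A,A]\times\Pi$, $i\in[n]$, such that for all $f\in\cF(\Pi)$ and $O\in\Pi$,
\begin{equation}\label{eq:lin}
\gamma f(O)\le\E_{\nu_p}f+\ip{g(f,p)}{\one_O-p},\qquad g_i(f,p):=\E[X_if(S_i)].
\end{equation}
These distributions can be sampled as efficiently as in Theorem~\ref{thm:ext}.
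\end{proposition}

Given \eqref{eq:lin}, online gradient ascent over $P$ makes the last term small on average, and Theorem~\ref{thm:ub} follows.

To find \eqref{eq:lin}, regard $p_i$ as a forecast of whether $i\in O$, and group the elements with similar forecasts. Let $H(a,b)$ be the value of $F_p$ when, in group $j$, the elements of $O$ have coordinate $a_j$ and the others have coordinate $b_j$. If the forecasts cannot be improved, then at feasible points with $a=b$ the elements of $O$ have the same average gradient as the rest of their group. This is \eqref{eq:flat} to first order. We write the first-order conditions as a countable linear system, and show that every solution can be repaired into a hidden instance. Compactness and linear programming duality then give a finite certificate of the ratio $\gamma$. For the actual $f$ and $O$, the violation of each condition is at most an inner product with $\one_O-p$, so the certificate yields \eqref{eq:lin}.

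Two difficulties arise. The first is that the forecasts occupy an unbounded number of scales, while the certificate must have constant size. We merge all very small forecasts into a single group. This group has its own one-sided condition and needs its own repair.

The second is that the certificate uses diminishing returns on the whole cube, while its tests must use independent sets. It is natural to let the coordinate range $[0,p_i]$ govern $i$ when $i\in B$, and the range $[p_i,1]$ govern $i$ when $i\notin B$. The resulting function has a kink at $p_i$, and negative regression is exactly what makes this kink concave.

\section{Comparison to other works}\label{sec:rw}
\paragraph{Linearizations.} Inequalities of the form \eqref{eq:lin} are the upper linearizations of \citet{PA24}. The version with feasible probes, and its conversion to $T^{2/3}$ regret, are due to \citet{QA}, whose paper is the closest to ours. They construct particular feasible linearizations. We show that one exists at every factor below the information-theoretic limit. We do not claim that the rate $T^{2/3}$ is optimal.

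\paragraph{Optimal ratios.} Hidden instances are a variant of the symmetry gap construction of \citet{Vondrak}, from which we take the logarithmic cutoff and the strictly submodular correction in Section~\ref{sec:repair}. Proving an algorithm optimal without evaluating its ratio follows the pattern of \citet{Rag}. The preprint \citep{Opt} uses linear programs to attain the optimal offline ratio for DR functions on down-closed convex sets, and transfers it to matroids in the value oracle model. We do not use its results. Our problem differs in that every evaluation must be at an independent set.

\paragraph{Negative dependence.} Item 1 of Theorem~\ref{thm:ext} is the \emph{weak negative regression} of \citet{QS}. It holds for strongly Rayleigh measures \citep{BBL}, such as weighted spanning trees. To our knowledge, its availability in arbitrary matroids is new. Our distribution was suggested by the Wachspress coordinates of a polytope \citep{Warren} and the symmetric edge weights of \citet{Izm}, although the proof uses neither.

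\section{Examples}\label{sec:ex}
\subsection{Examples of the feasible extension}
In the free matroid, the construction of Section~\ref{sec:ext} includes the elements in $B$ independently, and $F_p$ is the multilinear extension for every $p$. In a matroid of rank one, $B=\{i\}$ with probability $p_i$. Then $F_p$ is affine on $[0,p]$, and interactions between elements appear only when some coordinate exceeds its forecast.

\subsection{An explicit bound on the threshold}
By Theorem~\ref{thm:ub}, any lower bound on the gap of hidden instances yields a bandit algorithm. The second half of the next proof is a weighted form of the double greedy argument \citep{BFNS15,BF}.

\begin{proposition}\label{prop:explicit}
$\gmat\ge31/72$.
\end{proposition}
\begin{proof}
Take a hidden instance of matroid type and let $h(x):=H(x,x)$. By \eqref{eq:flat}, for $0\le x\le q$,
\[
\nabla_aH(x,x)=q\nabla h(x),\qquad\nabla_bH(x,x)=(1-q)\nabla h(x).
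\]
We repeatedly use that $\nabla H$ is nonincreasing. Define, coordinatewise,
\[
w:=q(1-q),\qquad\bar w:=\max\{q(\tfrac34-q),\,w/2\},\qquad w_t:=w-2(1-t)(w-\bar w)\quad(0\le t\le1).
\]
The path $w_t$ increases from $w_0\ge0$ to $w$ and has average $\bar w$. Since $w_t\le q$,
\[
\int_0^1\big[H(\one,w_t)-H(q,w_t)\big]dt\le\int_0^1\ip{w}{\nabla h(w_t)}dt\le\ip{w_0}{\nabla h(w_0)}+h(w)-h(w_0)\le h(w).
\]
Also, $H(q,w_t)\le H(q,w)-\ip{(1-q)(w-w_t)}{\nabla h(q)}$ and $H(\one,q)\le h(q)+\ip w{\nabla h(q)}$. Put $e:=w-4(1-q)(w-\bar w)=w(2q-1)_+\ge0$. Then
\begin{equation}\label{eq:ex}
4\int_0^1H(\one,w_t)\,dt+H(\one,q)\le4H(q,w)+4h(w)+h(q)+\ip e{\nabla h(q)}.
\end{equation}
We have $4\bar w+q=\max\{4q(1-q),\,3q-2q^2\}\le9/8$. By (D2), the left side of \eqref{eq:ex} is at least $(5-\frac98)H(\one,0)$.

It remains to bound the right side by $9h(y)$ for some $y\le q$. Let $y:=(5q+4(1-q)w+e)/9$. Then $y\le q$, and the identity $(5+4(1-q)^2)(1+q)=9+q(1-2q)^2$ gives $y\ge q/(1+q)\ge w$. Let $\ell_s:=w+s(y-w)$ and $u_s:=q+s(y-q)$, and set $\alpha:=\int_0^1\nabla h(\ell_s)ds$ and $\beta:=\int_0^1\nabla h(u_s)ds$. Then $\alpha\ge\beta\ge\nabla h(q)$, and
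\begin{gather*}
h(w)=h(y)-\ip{y-w}\alpha,\qquad h(q)=h(y)+\ip{q-y}\beta,\\
H(q,w)\le h(y)+\ip{q(q-y)}\alpha-\ip{(1-q)(y-w)}\beta .
\end{gather*}
The last inequality comes from integrating along $(u_s,\ell_s)$, which lies between $(\ell_s,\ell_s)$ and $(u_s,u_s)$. By the choice of $y$, the right side of \eqref{eq:ex} is at most $9h(y)-4\ip{(1+q)y-q}{\alpha-\beta}\le9h(y)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lb}}\label{sec:lb}
Take a hidden instance with gap less than $\gamma$, scaled so that $H\le1$. Let $h^*:=\max_{x\in K}H(x,x)$ and $2\Delta:=\gamma H(\one,0)-h^*>0$. For matroid type, put $c=\one$. For a large $N$ that clears all denominators, split the ground set into groups $E_j$ of size $c_jN$. Call $S$ feasible if the vector $x(S)$ with entries $|S\cap E_j|/|E_j|$ lies in $K$. This is a partition matroid or a cardinality constraint, according to the type.

Choose $O_j\subseteq E_j$ uniformly among the subsets of size $q_j|E_j|$. The set $O:=\bigcup_jO_j$ is feasible. Define
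\[
f_O(S):=H(a,b),\quad a_j:=\frac{|S\cap O_j|}{|O_j|},\quad b_j:=\frac{|S\cap(E_j\setminus O_j)|}{|E_j\setminus O_j|},\qquad\hf(S):=H(x(S),x(S)).
\]
Then $f_O\in\cF(\Pi)$ and $f_O(O)=H(\one,0)$. For a fixed $S$, both $a_j$ and $b_j$ are means of samples of size $\Omega(n)$, drawn without replacement from a population with mean $x_j(S)$. By Hoeffding's inequality and \eqref{eq:flat}, there is $\kappa>0$ such that for large $N$,
\[
\P_O[f_O(S)\ne\hf(S)]\le e^{-2\kappa n}\qquad\text{for all }S\in\Pi.
\]

Thus for any $\pi\in\Delta(\Pi)$, some $O$ has $\pi(f_O\ne\hf)\le e^{-2\kappa n}$. This $f_O$ lies within distance $e^{-\kappa n}$ of $\hf$ in $L_2(\pi)$, and $\E_\pi f_O\le h^*+e^{-2\kappa n}\le h^*+\Delta$. This proves item 1.

For item 2, run the algorithm on $f_O$ and on $\hf$ with the same internal randomness and noise. The run on $\hf$ is independent of $O$, so the two runs agree except with probability $Te^{-2\kappa n}\le e^{-\kappa n}\le\Delta$. Averaged over $O$, the expected total reward is therefore at most $(h^*+\Delta)T$. The same coupling bounds by $h^*+\Delta$ the expected value of the output of an offline algorithm that makes at most $e^{\kappa n}-1$ feasible queries. \qed

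\section{Proof of Theorem~\ref{thm:ext}}\label{sec:ext}
For $w\in\R^n$, define
\[
V(w):=\max_{S\in\Pi}\ip w{\one_S-p}.
\]
This function is convex and positively homogeneous, and $\varrho\|w\|_1\le V(w)\le\|w\|_1$. Draw $W$ with density proportional to $e^{-V}$, and let $B$ be the independent set of maximum $W$-weight. Almost surely the weights are distinct and nonzero, and the greedy algorithm gives
\begin{equation}\label{eq:greedy}
j\in B\iff W_j>0\ \text{ and }\ j\notin\mathrm{span}\{l:W_l>W_j\}.
\end{equation}

\paragraph{Marginals and negative regression.}
Fix $i$ and condition on the other weights $W_{-i}$. Let $B^0$ be the best independent set that avoids $i$, and let $B^1\cup\{i\}$, with $i\notin B^1$, be the best one that contains $i$. Both depend only on $W_{-i}$. Letting $W_i\to\pm\infty$ in \eqref{eq:greedy} shows that $B^1\subseteq B^0$.

Put $\tau:=\sum_{j\in B^0}W_j-\sum_{j\in B^1}W_j$. Then $B=B^1\cup\{i\}$ if $W_i>\tau$, and $B=B^0$ if $W_i<\tau$. As a function of $W_i$,
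\[
V=\text{const}+(1-p_i)(W_i-\tau)_++p_i(\tau-W_i)_+ .
\]
Therefore
\[
\P[i\in B\mid W_{-i}]=\frac{1/(1-p_i)}{1/(1-p_i)+1/p_i}=p_i .
\]
So the event $\{i\in B\}$ has probability $p_i$ and is independent of $W_{-i}$. The two conditional laws in item 1 are thus the unconditional laws of $B^1$ and $B^0$, and $B^1\subseteq B^0$ proves the domination.

\paragraph{Sampling.}
The sets $B$ and $B^1$ are computed greedily and depend only on the direction of $W$. Let $Q:=\{w:V(w)\le1\}$. Since $e^{-V(w)}=\int_0^\infty e^{-s}\one[w\in sQ]\,ds$, this direction is distributed as the direction of a uniform point of $Q$. The convex body $Q$ lies between the $\ell_1$ balls of radii $1$ and $1/\varrho$, and the greedy algorithm decides membership in it. Such a body can be sampled to total variation error $\zeta$ in time $\mathrm{poly}(n,1/\varrho,1/\zeta)$ \citep{LV}.

\paragraph{The extension.}
Given $B$, draw $U_1,\dots,U_n$ independently, with $U_i$ uniform on $[0,p_i]$ if $i\in B$ and uniform on $[p_i,1]$ otherwise. For $z\in[0,1]^n$, let $R_z:=\{i:U_i\le z_i\}$ and $F_p(z):=\E f(R_z)$. Then $F_p\ge0$ and $F_p(\one_S)=f(S)$. For $z\le p$, the set $R_z$ has the law stated in the theorem.

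For $S\subseteq[n]\setminus\{i\}$, let $\phi(S,z):=\E[f(R\cup\{i\})-f(R)]$, where $R$ contains each $j\ne i$ independently, with probability $\min\{1,z_j/p_j\}$ if $j\in S$ and $(z_j-p_j)_+/(1-p_j)$ otherwise. The first probability is at least the second. By submodularity, $\phi$ is nonincreasing in both $S$ and $z$, and it does not depend on $z_i$. The function $z_i\mapsto F_p(z)$ is continuous and piecewise linear, with slope
\[
\E[\phi(B^1,z)]\ \text{ on }[0,p_i],\qquad\E[\phi(B^0,z)]\ \text{ on }[p_i,1].
\]
Both slopes are nonincreasing in the other coordinates, and the first is at least the second because $B^1\subseteq B^0$. Hence $F_p$ is DR.

For $z\le p$, the first slope equals $d_i(z)$ and is a supergradient in coordinate $i$. If $v\ge0$ or $v\le0$, diminishing returns now give
\[
F_p(z+v)-F_p(z)\le\sum_i\big[F_p(z+v_ie_i)-F_p(z)\big]\le\ip{d(z)}v .
\]
This completes the proof. \qed

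\section{Proof of Proposition~\ref{prop:lin}}\label{sec:lin}
\subsection{A linear system}
A \emph{template} consists of a rational $q\in(0,1)^m$ and a set $K$ of pairs $(x,\xi)\in[0,1]^m\times[0,\infty)$. In the matroid and cardinality cases respectively,
\[
K=\{x\le q,\ \xi\le1\},\qquad K=\Big\{c_0\xi+\sum_{j=1}^mc_jx_j/q_j\le\sum_{j=0}^mc_j\Big\},
\]
where the $c_j$ are positive integers. In both cases $K$ is compact, convex and down-closed, with nonempty interior.

The unknowns of the system are the values $H(a,b,\xi,u)$ at the rational points of $[0,1]^{2m}\times[0,\infty)\times\{0,1\}$. The coordinates $\xi$ and $u$ will describe the elements with very small forecasts. Call $v=(x,x,\xi,0)$ a \emph{test point} if $(x,\xi)\in K$. The constraints are that $H$ is nonnegative and DR, including in $u$, and that for every rational test point $v$,
\begin{align}
(1-q_j)H(v+te_{a_j})+q_jH(v-te_{b_j})-H(v)&\le0,\label{eq:T1}\\
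t\,[H(v+e_u)-H(v)]+H(v-te_\xi)-H(v)&\le0,\label{eq:T2}\\
H(v)&\le1.\label{eq:T3}
\end{align}
Here $t$ ranges over the rationals for which the arguments lie in the domain, with either sign in \eqref{eq:T1} and with $t>0$ in \eqref{eq:T2}. Write $v^*:=(\one,0,0,1)$.

\begin{lemma}\label{lem:repair}
Every solution satisfies $\gs H(v^*)\le1$.
\end{lemma}

We first deduce the form of this lemma that the algorithm uses.

\begin{lemma}\label{lem:cert}
For every template and every rational $0<\gamma'<\gs$, there are a number $\Lambda\ge1$, a finitely supported distribution $\mu$ on test points, and a finite nonnegative combination $\mathcal L(H)$ of the left sides of \eqref{eq:T1} and \eqref{eq:T2}, such that
\begin{equation}\label{eq:cert}
\gamma'H(v^*)\le\E_{v\sim\mu}H(v)+\mathcal L(H)
\end{equation}
for every nonnegative DR function $H$ on $[0,1]^{2m}\times[0,\Lambda]\times\{0,1\}$.
\end{lemma}
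\begin{proof}
We first show that each unknown is bounded by finitely many constraints. Fix a rational test point $v^\circ=(x^\circ,x^\circ,\xi^\circ,0)$ with $0<x_j^\circ\le\frac12$ and $\xi^\circ>0$. By \eqref{eq:T2} and \eqref{eq:T3}, $H(v^\circ+ue_u)\le1+1/\xi^\circ$. Given $w=(a,b,\xi)$, choose a rational $\lambda\in(0,1]$ with $(\lambda w,0)\le v^\circ$. The point $v^\circ+ue_u$ is the midpoint of $(\lambda w,u)$ and a larger point of the domain. Two applications of (D1) give
\begin{equation}\label{eq:bounded}
0\le H(w,u)\le H(\lambda w,u)/\lambda\le2(1+1/\xi^\circ)/\lambda .
\end{equation}
At rational points, each application of (D1) uses only finitely many constraints.

Enumerate the constraints. Suppose that every initial segment has a solution with $H(v^*)>1/\gamma'$. By \eqref{eq:bounded}, a subsequence of these solutions converges pointwise to a solution of the whole system, contradicting Lemma~\ref{lem:repair}. So some finite subsystem implies $\gamma'H(v^*)\le1$. This subsystem is feasible, as $H=0$ shows. Linear programming duality gives \eqref{eq:cert} with rational multipliers on \eqref{eq:T3} that sum to at most one. Since $H\ge0$, we may increase their sum to one.
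\end{proof}

\subsection{Proof of Lemma~\ref{lem:repair}}\label{sec:repair}
We turn a solution into a hidden instance with $m+1$ groups. Write $w=(a,b,\xi)$ and $H_u(w):=H(w,u)$. Put $x:=qa+(1-q)b$ and $\bar w:=(x,x,\xi)$. Let $\mathcal D:=\{(x,x,\xi):(x,\xi)\in K\}$, and fix an integer $R$ such that $\xi\le R-1$ on $K$.

The functions $H_u$ are concave in each coordinate and, by \eqref{eq:bounded}, bounded on bounded sets. So they are locally Lipschitz in the interior of the domain and extend continuously to it. The extensions are nonnegative and DR, and $H_1-H_0$ is nonincreasing. Constraints \eqref{eq:T1}--\eqref{eq:T3} hold for small real $t$ at all test points over the interior of $K$. Each $H_u$ is nondecreasing in $\xi$, since it is nonnegative and concave on a half-line.

Fix a small rational $\delta>0$. We will choose $L$ large, then $\tau$ small, then $\eta$ small. All estimates are on $[0,1]^{2m}\times[0,R+1]$. Constants in $O(1/L)$ do not depend on $L,\tau,\eta$, while constants in $O(\eta)$ may depend on $L$ and $\tau$.

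\paragraph{Step 1: Smoothing.}
Choose $0<s\le\delta^2/4$ with $[0,5s]^{m+1}\subseteq\delta K$, and let $K^+:=K+[0,s]^{m+1}$. Let $Y$ and $Y'$ be independent, with smooth densities supported in $[2s,3s]$ and $[0,1]^{2m+1}$. For $0\le\tau\le s$, define
\[
A^\tau_u(w):=\E\,H_u\big((1-\delta)w+Y\one+\tau Y'\big).
\]
These functions are defined on a neighborhood of our compact domain, and for $\tau>0$ they are smooth and DR. Differentiating the density of $Y$ shows that the second derivative in direction $\one$ is bounded independently of $\tau$. That derivative is the sum of all Hessian entries, and these have the same sign. So the whole Hessian is bounded independently of $\tau$. Since $A_u^\tau\to A_u^0$ uniformly as $\tau\to0$, it follows that $A_u^0$ is $C^1$ and that the gradients converge uniformly.

If $w=\bar w$ and $(x,\xi)\in K^+$, then $A_0^0(w)$ averages $H_0$ over test points that lie over the interior of $K$. Averaging \eqref{eq:T1} and \eqref{eq:T2} and letting $t\to0$, we obtain at such points
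\begin{equation}\label{eq:balance}
(1-q_j)\,\partial_{a_j}A^0_0=q_j\,\partial_{b_j}A^0_0,\qquad(1-\delta)(A^0_1-A^0_0)\le\partial_\xi A^0_0,\qquad A^0_0\le1.
\end{equation}
For $\tau>0$, set
\[
G_0:=A_0^\tau+\delta\xi,\qquad G_1:=\delta A_0^\tau+(1-\delta)A_1^\tau+\delta\xi .
\]
Both functions are nonnegative and DR with $\partial_\xi G_u\ge\delta$, and $G_1-G_0$ is nonincreasing. By (D1), scaling $(\one,0,0)$ by $1-\delta$ retains a $1-\delta$ fraction of $H_1$. So does then adding a nonnegative vector with entries at most $4s\le\delta^2$. Hence
\begin{equation}\label{eq:top}
G_1(\one,0,0)\ge(1-\delta)^3H(v^*).
\end{equation}

\paragraph{Step 2: Hiding the first $m$ groups.}
Let $r:=\|a-b\|_2$ and $J(w):=G_0(w)-G_0(\bar w)$. By \eqref{eq:balance}, for small enough $\tau$ we have $\|\nabla J(\bar w)\|\le e^{-2L}$ whenever $(x,\xi)\in K^+$. For such $w$, the Hessian bound gives
\[
\|\nabla J(w)\|=O(e^{-2L}+r),\qquad|J(w)|=O(e^{-2L}r+r^2).
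\]
Take smooth $[0,1]$-valued functions $\omega$ and $\chi$ as follows. The function $\omega(x,\xi)$, defined on the nonnegative orthant, equals $1$ on $K$ and vanishes outside $K^+$. The function $\chi$ equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty]$. Define
\[
\zeta(w):=\omega(x,\xi)\,\chi\Big(\frac{\log(1/r)}L\Big),\qquad\tG:=G_0-\zeta J,\qquad D:=G_1-\tG .
\]
The cutoff $\zeta$ vanishes for $r\ge e^{-L}$. Its first two derivatives are $O(1/(Lr))$ and $O(1/(Lr^2))$ for $e^{-2L}\le r\le e^{-L}$, and they are $O(1)$ for $r<e^{-2L}$. Thus $\zeta J$ and its gradient are $O(1/L)$, and
\[
\nabla^2\tG=(1-\zeta)\nabla^2G_0+\zeta\,\nabla^2[G_0(\bar w)]+O(1/L).
\]
The function $w\mapsto G_0(\bar w)$ is DR. So all entries of $\nabla^2\tG$ and of $\nabla D$ are bounded above by $O(1/L)$. Moreover,
\begin{equation}\label{eq:flat1}
\tG(w)=G_0(\bar w)\qquad\text{if }(x,\xi)\in K\text{ and }r\le e^{-2L}.
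\end{equation}
Finally, for large $L$ and small $\tau$, \eqref{eq:balance} gives $D-\partial_\xi\tG\le-\delta/2$ on $\mathcal D$.

\paragraph{Step 3: Hiding the last group.}
We now interpolate in $u\in[0,1]$ so that, near $\mathcal D$, a small increase in $u$ has exactly the same effect as an increase in $\xi$. Let $\varphi$ be a smooth function with $0\le\varphi'\le1$, $\varphi(t)\ge t+\delta/8$ for all $t$, and $\varphi(t)=0$ for $t\le-\delta/4$. A symmetric mollification of $(t+\delta/8)_+$ has these properties. The function $\Gamma:=\varphi(D-\partial_\xi\tG)$ vanishes on a neighborhood of $\mathcal D$.

Let $\psi$ be smooth, concave and nondecreasing, with $\psi(u)=u$ on $[0,\eta]$ and $\psi$ constant on $[2\eta,1]$. For $\xi\le R$, and writing $\psi=\psi(u)$, define
\[
G(w,u):=\tG(w+\psi e_\xi)+\psi\,\Gamma(w)+(u-\psi)D(w).
\]
Since $\psi\le2\eta$, its second derivatives are
\begin{align*}
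\nabla_w^2G&=(1-u)\nabla^2\tG+u\nabla^2G_1+O(\eta),\\
\nabla_w\partial_uG&=\psi'\big[(1-\varphi')\nabla\partial_\xi\tG+\varphi'\nabla D\big]+(1-\psi')\nabla D+O(\eta),\\
\partial_u^2G&=(\psi')^2\,\partial_\xi^2\tG(w+\psi e_\xi)+\psi''\big[\partial_\xi\tG(w+\psi e_\xi)+\Gamma(w)-D(w)\big].
\end{align*}
The last bracket is at least $\delta/8-O(\eta)\ge0$, and $\psi''\le0$. Hence every Hessian entry of $G$ is at most $O(1/L)+O(\eta)$. Also, $G$ and $\partial_\xi G$ are within $O(1/L)+O(\eta)$ of $(1-u)G_0+uG_1$ and its $\xi$-derivative.

Now add a correction:
\[
G^+(w,u):=G(w,u)+\delta\Big(2-\exp\Big(-\sum_jx_j-\xi-u\Big)\Big).
\]
The correction lies in $[\delta,2\delta]$ and increases in $\xi$. All its Hessian entries are below a negative constant that depends only on $\delta,q,R$. So for large $L$ and small $\eta$, the function $G^+$ is smooth, nonnegative, DR and increasing in $\xi$, and $G^+(v^*)\ge G_1(\one,0,0)$.

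\paragraph{Step 4: The hidden instance.}
Let $\sigma:[0,\infty)\to[0,R]$ be smooth, concave and nondecreasing, and equal to the identity on $[0,R-1]$. Take an integer $M\ge2R/\eta$. Add a group with $q_0:=1/M$ and coordinates $a_0,b_0$, and define
\[
H'\big((a_0,a),(b_0,b)\big):=G^+\big(a,b,\sigma((M-1)b_0),a_0\big).
\]
This function is smooth and nonnegative. It is DR because $G^+$ is DR and increasing in $\xi$. With $x_0:=q_0a_0+(1-q_0)b_0$, we have $Mx_0=a_0+(M-1)b_0$. The set $K':=\{(x_0,x):(x,Mx_0)\in K\}$ has the form required by Definition~\ref{def:hidden}.

Suppose that $(x_0,x)\in K'$ and that $|a_j-b_j|\le\rho$ for $j=0,\dots,m$, where $\rho$ is small. Then $\xi:=(M-1)b_0\le Mx_0\le R-1$, so $\sigma(\xi)=\xi$ and $(x,\xi)\in K$. Thus $w$ is close to $\mathcal D$, and $\Gamma(w)=0$. Also $u=a_0\le R/M+\rho\le\eta$, so $\psi(u)=u$. By \eqref{eq:flat1},
\[
H'=G_0(x,x,Mx_0)+\delta\Big(2-\exp\Big(-\sum_{j\ge1}x_j-Mx_0\Big)\Big).
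\]
This depends only on $(x_0,x)$, which verifies \eqref{eq:flat}. By \eqref{eq:balance}, it is at most $1+(R+2)\delta$ for small $\tau$. Together with \eqref{eq:top} and the definition of $\gs$, this gives
\[
\gs(1-\delta)^3H(v^*)\le1+(R+2)\delta .
\]
Letting $\delta\to0$ proves the lemma. \qed

\subsection{From certificates to linearizations}
Choose a rational $\gamma'\in(\gamma,\gs)$ and a small $\delta$, with $1/\delta$ an integer, such that $(1-4\delta)\gamma'\ge(1+\delta)\gamma$. Let $q_j:=(1-\delta)^j$ and $\theta:=1-2\delta$.

For each $m$, apply Lemma~\ref{lem:cert} with $(q_1,\dots,q_m)$. In the cardinality case, do so for each of the finitely many templates with $\sum_jc_j\le(1+\delta)(m+1)/\delta$. Let $\Lambda_m$ be the largest resulting $\Lambda$, and put $s_m:=\min\{q_m,\delta/\Lambda_m\}$. Choose $m_1<\dots<m_{1/\delta}$ so that the intervals $[s_{m_l},q_{m_l})$ are disjoint. The certificates for these values of $m$ form the algorithm's table.

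Fix $p$, $f$ and $O$, and draw $m$ uniformly from $\{m_1,\dots,m_{1/\delta}\}$. Let $E_j:=\{i:q_j\le p_i<q_{j-1}\}$ for $1\le j\le m$, and let $E_0:=\{i:p_i<s_m\}$. For $i\in E_j$ with $j\ge1$, let $\lambda_i:=q_j/p_i\in[1-\delta,1]$ and $o_i:=\lambda_i\one_O(i)$. Define
\[
Z_i(a,b,\xi,u):=\begin{cases}\theta\,(o_ia_j+(1-o_i)b_j)&i\in E_j,\ j\ge1,\\ \theta\,(\xi p_i+u\one_O(i))&i\in E_0,\\0&\text{otherwise.}\end{cases}
\]
This map is linear with nonnegative coefficients, and it takes values in $[0,1]^n$ for $\xi\le\Lambda_m$. At a test point $v$, the vector $Z(v)$ does not depend on $O$.

\paragraph{Matroids.}
Let $H:=F_p\circ Z$, which is nonnegative and DR. At a test point, $z:=Z(v)$ satisfies $z\le p$. By Theorem~\ref{thm:ext}, the left side of \eqref{eq:T1} is at most
\[
\theta t\sum_{i\in E_j}\big[(1-q_j)o_i-q_j(1-o_i)\big]d_i(z)=\theta t\sum_{i\in E_j}\lambda_id_i(z)\,(\one_O(i)-p_i).
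\]
Similarly, the left side of \eqref{eq:T2} is at most $\theta t\sum_{i\in E_0}d_i(z)(\one_O(i)-p_i)$. So $\mathcal L(H)\le\ip g{\one_O-p}$, where $g$ does not depend on $O$. Each $g_i$ is a combination of the numbers $d_i(Z(v))$ with bounded total weight.

Each element lies in the discarded interval $[s_m,q_m)$ with probability at most $\delta$. Hence $Z(v^*)=\one_O(1-b)$ for a random $b\in[0,1]^n$ with $\E\, b_i\le4\delta$. Applying (D2) to $b\mapsto F_p(\one_O(1-b))$ gives $\E\, H(v^*)\ge(1-4\delta)f(O)$.

Averaging \eqref{eq:cert} over $m$ now proves \eqref{eq:lin}, with $\nu_p$ the law of $R_{Z(v)}$ for $v\sim\mu$. To draw $(X_i,S_i)$, choose a term of $g_i$ in proportion to its absolute weight, sample one of the two sets in the definition of $d_i$, and attach the corresponding sign and normalization.

\paragraph{Cardinality constraints.}
Put $N:=(m+1)/\delta$ and use the template with $c_j:=1+\lfloor\frac Nk\sum_{i\in E_j}p_i\rfloor$. Then $\sum_jc_j\le(1+\delta)N$. Below, $C$ denotes constants that depend only on the table. At every test point, $z=Z(v)$ satisfies
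\[
z\le Cp,\qquad\|z\|_1\le\frac{\theta k}N\Big(c_0\xi+\sum_{j\ge1}c_jx_j/q_j\Big)\le(1-\delta)k .
\]
Repeat the previous argument with the multilinear extension in place of $F_p$ and its gradient in place of $d$. This gives \eqref{eq:lin} with factor $(1-4\delta)\gamma'$, except that the sampled sets may be too large. Replace each oversized set by $\emptyset$, and give it coefficient $X_i=0$ if it is one of the $S_i$.

To bound the error, let $R$ contain each $j$ independently with probability $z_j$. A Chernoff bound gives $\P[|R|\ge k-1]\le\zeta_k:=e^{-\Omega(\delta^2k)}$ for large $k$. Let $\phi_j:=f(\{j\})$, so that $f(S)\le f(\emptyset)+\sum_{j\in S}\phi_j$. The replacement lowers $\E_{\nu_p}f$ by at most $C\zeta_k(f(\emptyset)+\ip\phi p)$. It changes $g_i$ by at most $C\zeta_k(f(\emptyset)+\phi_i+\ip\phi p)$. Since $\|\one_O+p\|_1\le2k$, the total error is at most
\[
Ck\zeta_k\big(f(\emptyset)+\ip\phi p\big)+C'\zeta_k\ip\phi{\one_O-p}
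\]
for suitable constants $C,C'$. The second term can be absorbed into $g$, because singletons are feasible. Let $\nu'$ play $\{j\}$ with probability $p_j/(2k)$ and $\emptyset$ otherwise. For $k\ge k_0$, the first term is at most $\delta\,\E_{\nu'}f$. Dividing by $1+\delta$ gives \eqref{eq:lin} for the distribution $(\nu_p+\delta\nu')/(1+\delta)$. \qed

\section{Proof of Theorem~\ref{thm:ub}}\label{sec:ub}
For a cardinality constraint with $k<k_0$, there are at most $(n+1)^{k_0}$ actions. In that case \eqref{eq:lin} holds trivially on the simplex $\Delta(\Pi)$, with $\nu_p=p$ and $g_S=f(S)$, and the arguments below apply in dimension $|\Pi|$. We may therefore assume that Proposition~\ref{prop:lin} applies.

\paragraph{The regret bound.}
Let $P':=(1-\frac1T)P+\frac1{2nT}\one$. Since $[0,1/n]^n\subseteq P$, every $p\in P'$ satisfies $p+[-\varrho,\varrho]^n\subseteq P$ with $\varrho=1/(2nT)$. Start at any $p_1\in P'$, and in round $t$ proceed as follows.
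\begin{enumerate}
\item With probability $1-\beta$, play a sample from $\nu_{p_t}$ and set $\widehat g_t:=0$.
\item Otherwise, choose $i\in[n]$ uniformly, draw $(X_i,S_i)$, play $S_i$, and set $\widehat g_t:=(n/\beta)X_ir_te_i$.
\item Let $p_{t+1}$ be the Euclidean projection of $p_t+\eta\widehat g_t$ onto $P'$.
\end{enumerate}
Given the past, $\widehat g_t$ has mean $g(f_t,p_t)$ and $\E\|\widehat g_t\|_2^2\le2n^2A^2/\beta$. The squared diameter of $P'$ is at most $n$, and each $\one_O$ is within $\ell_\infty$ distance $1/T$ of $P'$. By \eqref{eq:lin} and the standard bound for projected gradient ascent \citep{Zink},
\[
\E\,\Reg_\gamma(T)\le\beta T+\frac n{2\eta}+\frac{\eta Tn^2A^2}\beta+nA .
\]
We may assume $n\le T^{1/3}$, since otherwise the claim is trivial. Taking $\beta:=nT^{-1/3}$ and $\eta:=T^{-2/3}$ gives $O(nT^{2/3})$.

Projections onto a matroid polytope can be computed in polynomial time to any inverse polynomial accuracy \citep{GLS}. Sampling to total variation error $T^{-2}$ per round always returns independent sets, and changes the expected regret by $O(1)$. So the running time is polynomial.

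\paragraph{The bound on the $\gamma$-DEC.}
Fix any reference function $\hf:\Pi\to[0,1]$. The vector $g(\hf,p)$ is well defined even if $\hf$ is not submodular. Run projected gradient ascent with the exact vectors $g(\hf,p_t)$, for enough rounds that the average of $\ip{g(\hf,p_t)}{\one_O-p_t}$ is at most $\eps$ for every $O\in\Pi$. Let $\nu$ be the average of the $\nu_{p_t}$. Let $\nu'$ be the average of the laws of the $S_i$ over $t$ and $i$. Let $\widehat S$ maximize $\hf$. By \eqref{eq:lin}, every $f\in\cF(\Pi)$ satisfies
\[
\gamma\max_\Pi f\le\hf(\widehat S)+\E_\nu|f-\hf|+nA\,\E_{\nu'}|f-\hf|+\eps .
\]
For $\beta\le1/3$, let $\pi$ play $\nu$ and $\nu'$ with probability $\beta$ each, and $\widehat S$ otherwise. If $\E_\pi(f-\hf)^2\le\eps^2$, then both expectations above and $|f(\widehat S)-\hf(\widehat S)|$ are at most $\eps/\sqrt\beta$. Hence
\[
\gamma\max_\Pi f-\E_\pi f\le(nA+2)\frac\eps{\sqrt\beta}+\eps+2\beta .
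\]
For $f=\hf$, the left side is at most $2\beta$. Taking $\beta=(n\eps)^{2/3}$ proves the bound, which is trivial if this value exceeds $1/3$. \qed

\end{document}
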